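# Reinforcement Learning from Multi-level Episodic Feedback with Unknown Transitions: The Price of the Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A score given at the end of an episode is a convenient substitute for a hand-designed reward. Elahi et al. (2025) model this score as a softmax over $K$ levels and learn from it when the transition probabilities are known. We determine the cost of dropping that assumption when trajectory features are sums of per-step features. Consider $S$ states, $A$ actions, horizon $H$, feature dimension $d$, weight norm $b$ and $N$ episodes. In units of the score range, unknown transitions cost regret $\widetilde\Theta(\sqrt{DSAN})$, where $D=\min\{K,d,b^2,S,H\}$, apart from lower-order terms. The lower bound holds even if the learner is given the reward. Binary feedback therefore has the rate of ordinary reinforcement learning, while $K$ levels can multiply that rate by $\sqrt K$. The matching algorithm also shows that weights of constant norm remove this penalty for any number of levels.

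## 1. INTRODUCTION

Many tasks are easier to grade after the fact than to describe through per-step rewards. Chatterji et al. (2021) studied reinforcement learning (RL) with one binary label per episode. Elahi et al. (2025) replaced the label by a score in $\{0,\dots,K-1\}$, drawn from a softmax with one weight vector per level. Their regret bound contains no term for learning the dynamics, because they assume that the transitions are known.

Removing this assumption is the natural next improvement. With Markovian rewards of total size at most one, unknown transitions cost $\widetilde\Theta(\sqrt{SAN})$. One might therefore expect a cost of $K\sqrt{SAN}$, where the factor $K$ only reflects the range of the score.

We show that this is correct for binary feedback and false for multi-level feedback. With two levels and additive features, the past affects the final score through a single number. With $K$ levels it acts through $K-1$ numbers. Early actions can then select which of exponentially many properties of a later transition matters. Our contributions are the following.

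- We prove a lower bound of $\Omega(K\min\{N,\sqrt{DSAN}\})$, with no logarithmic loss. In the hard instances the reward is known, every level has probability $\Omega(1/K)$, and a stationary Markovian policy is optimal.
- We give an algorithm that matches the leading term in all parameters, up to logarithms. Unknown weights add terms that depend only logarithmically on $S$, $A$ and $H$.
- We show that the weight norm alone limits the penalty. The proof chains Gaussian perturbations of the reward, and it avoids any polynomial dependence on the dimension or the horizon.

## 2. RELATED WORK

For binary episodic feedback with unknown transitions, Chatterji et al. (2021) obtain a transition term $\widetilde O(H\sqrt{(H+S)SAN})$, both for general and for additive features. They attribute the extra factors to the non-Markovian reward. For additive features our result reduces this term to $\widetilde O(\sqrt{SAN})$, although our algorithm is not computationally efficient. Lin and Zhang (2024) give bounds for reward machines that are logarithmic in the number of machine states. For a $K$-level score that number can be exponential in $K$. Learning the weights is the subject of logistic and multinomial logistic bandits (Faury et al., 2020; Amani and Thrampoulidis, 2021; Boudart et al., 2025). We handle that part with standard tools and claim no improvement for it.

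For Markovian rewards, the $\sqrt{SAN}$ dependence is due to Azar et al. (2017), and Zhang et al. (2021) obtain $\widetilde O(\sqrt{SAN}+S^2A)$ when the total reward is at most one. Larger lower bounds are known when many rewards must be handled, as in reward-free exploration (Jin et al., 2020) and multi-reward RL (Chen and Zhang, 2026). The closest result is that of Wu et al. (2021), who find a factor $\sqrt{\min\{d,S\}}$ for $d$ linear objectives. Their lower bound needs an adversary who changes the objective between episodes, and the factor disappears for a fixed objective. Our objective is fixed, and the factor comes from the levels of the score.

Our proofs draw on several earlier ideas. The tree with paired exits follows Jin et al. (2020) and Paninski (2008). The second-moment calculation is of the kind used for planted partition models (Mossel et al., 2015). The upper bound uses Gaussian PAC-Bayes posteriors (Langford and Shawe-Taylor, 2002), PAC-Bayes chaining (Audibert and Bousquet, 2007), total-variance arguments (Azar et al., 2017; Zhang et al., 2021) and likelihood confidence sets (Liu et al., 2022). The new step in that proof is to chain perturbations that stay fixed throughout an episode, so that their variances telescope.

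## 3. PRELIMINARIES

Consider an episodic Markov decision process with $S$ states, $A\ge2$ actions, horizon $H$, a known initial distribution $\rho$, and an **unknown** time-homogeneous kernel $P^\star$. Let $\mathcal T$ be the set of all sequences $\tau=(s_0,a_0,\dots,a_{H-1},s_H)$. A known map assigns features $\phi(\tau)\in\mathbb R^d$. In each episode the learner observes its trajectory and one score.

**Assumption 1 (Softmax Feedback).** For $K\ge2$ and weights $w=(w_0,\dots,w_{K-1})$, let
$$p_w(i\mid\phi)=\frac{\exp(w_i^\top\phi)}{\sum_j\exp(w_j^\top\phi)}.$$
The score of $\tau$ has law $p_{w^\star}(\cdot\mid\phi(\tau))$.

**Assumption 2 (Bounded Parameters).** For a known $b\ge1$, we have $\|w_i^\star\|_2\le b$ for all $i$. Also $\|\phi(\tau)\|_2\le1$ for all $\tau\in\mathcal T$.

**Assumption 3 (Additive Features).** $\phi(\tau)=\sum_{h<H}\phi_h(s_h,a_h)+\phi_H(s_H)$.

The first two assumptions are those of Elahi et al., whose $B$ equals $Kb$. The third is the sum-decomposability of Chatterji et al. It restricts our upper bound and strengthens our lower bound.

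The learner knows a closed set $\mathcal W$ of weights satisfying Assumption 2, with $w^\star\in\mathcal W$. We say that the weights are *known* if $\mathcal W=\{w^\star\}$. Let $1/\kappa$ be a lower bound on $p_w(i\mid\phi(\tau))$ over all $w\in\mathcal W$, $i$ and $\tau$. One may always take $\kappa=Ke^{2b}$.

The reward $R(\tau)$ is the expected score. The value of a history-dependent policy is $V^\pi=\mathbb E^\pi R(\tau)$. The cumulative regret and our complexity parameter are
$$\mathcal{CR}(N)=\sum_{n=1}^N\big(\max_\pi V^\pi-V^{\pi_n}\big),\qquad D=\min\{K,d,b^2,S,H\}.$$

The letters $c$ and $C$ denote positive absolute constants. The squared Hellinger distance is $\mathsf h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. It satisfies $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$.

## 4. LEARNING THE TRANSITIONS UNDER MULTILEVEL FEEDBACK

We first construct the hard instances and then give the matching algorithm. All proofs are in the supplementary material.

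### 4.1 Hard Instance Design and Analysis

Suppose that $D\ge320$, and put $q=\lfloor D/320\rfloor$ and $m=20q$. Smaller $D$ is treated in the proof of Theorem 3. Give one action the sign $+1$ and all other actions the sign $-1$. An episode has three stages.

1. The agent walks along a chain of $q$ states. The signs of its actions form a vector $z\in\{\pm1\}^q$, which we view as taking or leaving $q$ coins.
2. It descends a binary tree, with the sign of each action selecting a child. The number $\ell$ of leaves is the power of two in $(S/8,S/4]$. We call a pair of a leaf and an action a *lever*.
3. It pulls a lever and moves to one of $2m$ absorbing *exits* $(j,\sigma)\in[m]\times\{\pm1\}$.

Each lever has an unknown vector $\theta\in\{\pm1\}^m$, and its exit distribution is
$$P_\theta(j,\sigma)=\frac{1+\epsilon\sigma\theta_j}{2m}.$$
The construction uses fewer than $41q+S/2\le S$ states, and the remaining states are unreachable. If $H\ge2\log_2S$, an exit is reached within the horizon.

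The features use $41q\le d$ orthonormal vectors, one for each coin and one for each exit. For $h<q$, let $\phi_h(s,a)=\mathrm{sign}(a)\,e_{h+1}/\sqrt{2q}$. At an exit, let $\phi_H(j,\sigma)=e_{j,\sigma}/\sqrt2$. All other features are zero, so $\|\phi(\tau)\|_2\le1$ on $\mathcal T$. As in the grid world of Elahi et al., the features record the coins and the final state.

Lemma 1 shows that the levels allow each exit to check whether two particular coins agree.

**Lemma 1.** *For any pairs $(u_j,v_j)\in[q]^2$, $j\in[m]$, there are weights of norm at most $b$ and a number $\eta_0\ge1/6$ such that a trajectory with coins $z$ and exit $(j,\sigma)$ has*
$$R(\tau)=\frac{K-1}{2}\big(1+\eta_0\,\sigma z_{u_j}z_{v_j}\big).$$
*Every level has probability at least $1/(70K)$ on every $\tau\in\mathcal T$.*

The best value obtainable with a lever is therefore
$$\frac{K-1}{2}\big(1+\eta_0\epsilon\,\Phi(\theta)\big),\qquad \Phi(\theta)=\max_{z}\frac1m\sum_{j=1}^m\theta_jz_{u_j}z_{v_j}.\tag{1}$$
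To assess a lever, the learner must decide whether a noisy system of parity constraints is satisfiable. This takes order $q/\epsilon^2$ samples, whereas comparing means takes order $1/\epsilon^2$.

**Lemma 2.** *Let $0<\epsilon\le1/2$ and $n\epsilon^2\le q/16$. There are pairs $(u_j,v_j)$ and priors $\mu_0,\mu_1$ on $\{\pm1\}^m$ such that $\Phi\le1/2$ under $\mu_0$ and $\Phi=1$ under $\mu_1$. Moreover, the two laws of $n$ exits, obtained by drawing $\theta$ from the prior and then sampling independently from $P_\theta$, are within total variation $1/2$.*

Hiding one satisfiable lever among the others gives the lower bound.

**Theorem 3.** *Let $S\ge32$, $A\ge2$, $H\ge2\log_2S$, $K\ge2$ and $d,b,N\ge1$. There are features and weights satisfying Assumptions 1–3, with all level probabilities at least $1/(70K)$, for which the following holds. For every learner, even one that knows the weights, some kernel $P^\star$ gives*
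$$\mathbb E\,\mathcal{CR}(N)\ge cK\min\big\{N,\sqrt{DSAN}\big\}.$$

No nonabsorbing state is visited twice, and a stationary Markovian policy is optimal. Competing only with Markovian policies, as in the practical algorithm of Elahi et al., therefore does not avoid the bound.

### 4.2 Algorithm Design and Analysis

We work with the normalized reward $r_w(\phi)=\frac1{K-1}\sum_i i\,p_w(i\mid\phi)\in[0,1]$, defined for all $\phi\in\mathbb R^d$. A history is a sequence $x=(s_0,a_0,\dots,s_h)$. For a function $f$ of histories, let $Pf(x,a)$ and $\mathbb V_Pf(x,a)$ be the mean and variance of $f(x,a,s')$ under $s'\sim P(\cdot\mid s_h,a)$.

For a model $M=(w,P)$ and $g\in\mathbb R^d$, let $V_M^g(x)$ be the optimal value from $x$ when the terminal reward is $r_w(\phi(\tau)+g)$. Write $V_M=V_M^0$.

The algorithm must control the transition error on $V_M(x,a,\cdot)$ for all histories $x$ at once. We do this by comparing $V_M$ with its perturbations at several scales. Let $J\ge0$ be the least integer with $2^J\ge\sqrt{N/(DSA)}$, and set
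$$\lambda_k=2^{k-J-10},\qquad \sigma_k^2=\frac{2^{-k}}{b^2\log(2K)},\qquad g_k\sim\mathcal N(0,\sigma_k^2I).$$
Define the *allowance* of a model, a function of $(x,a)$, by
$$c_M=2\lambda_0\,\mathbb V_PV_M+6\sum_{k=0}^J\lambda_k\,\mathbb E_{g_k}\mathbb V_P\big(V_M^{g_k}-V_M\big).$$
Put $\Lambda=48(J+1)\lambda_0$, and note that $\Lambda\le1/20$. The allowances over an episode have a small sum, whatever the horizon.

**Lemma 4.** *Let $M=(w,P)$ with $w\in\mathcal W$. Run a deterministic policy in $M$ from any history $x$, and let $\Delta$ be its normalized suboptimality from $x$. The expected sum of $c_M$ over the remaining steps is at most $\Lambda+\Delta/40$.*

Fix $\delta\in(0,1)$ and let $\iota=\log(2SAHKdbN/\delta)$. For a large constant $C_0$, and a constant $C_1$ that is large relative to $C_0$, set
$$\gamma=C_0S\iota,\qquad \beta=C_0Kd\iota,\qquad \Gamma=C_1\big(D\iota^2/\lambda_0+S\iota\big).$$
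Before episode $n$, let $N_n(s,a)$ be the visit count and let $\nu_n=1/(1+N_n)$. Let $\widehat P_n$ be the empirical kernel, taken to be uniform at unvisited pairs. Let $\mathcal L_n(w)$ be the total negative log-likelihood of the scores seen so far.

> **Algorithm 1: Optimism with a Multiscale Transition Test.** For $n=1,\dots,N$:
>
> 1. Set $\mathcal W_n=\{w\in\mathcal W:\mathcal L_n(w)\le\min_{\mathcal W}\mathcal L_n+\beta\}$.
> 2. Keep the models $M=(w,P)$ with $w\in\mathcal W_n$ such that, for all $(s,a)$ and all nonterminal histories $x$ ending in $s$,
> $$\mathsf h^2\big(\widehat P_n(\cdot\mid s,a),P(\cdot\mid s,a)\big)\le\gamma\,\nu_n(s,a),\tag{2}$$
> $$\big|(\widehat P_n-P)V_M(x,a)\big|\le c_M(x,a)+\Gamma\nu_n(s,a).\tag{3}$$
> 3. Select a kept model $\widetilde M_n=(\widetilde w_n,\widetilde P_n)$ maximizing $\mathbb E_{s_0\sim\rho}V_M(s_0)$. If none is kept, select any model with $w\in\mathcal W_n$.
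> 4. Play a deterministic policy that is optimal for $\widetilde M_n$ from every history.

The kept set is compact, so the maximum exists. The next two lemmas show that the true model is kept and that the errors in the weights have a bounded sum.

**Lemma 5.** *With probability at least $1-\delta/4$, the model $(w^\star,P^\star)$ satisfies (2) and (3) in every episode.*

**Lemma 6.** *With probability at least $1-\delta/4$, we have $w^\star\in\mathcal W_n$ for all $n$, and*
$$\sum_{n=1}^N\big|r_{\widetilde w_n}(\phi(\tau_n))-r_{w^\star}(\phi(\tau_n))\big|\le C\iota^2\big(Kd\sqrt N+\kappa Kd^2\big).$$

**Theorem 7.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal{CR}(N)\le CK\iota^3\Big(\sqrt{DSAN}+S^2A+Kd\sqrt N+\kappa Kd^2\Big).$$
*If the weights are known, the last two terms are absent.*

No condition on the eigenvalues of a design matrix is needed. Taking $\delta=1/N$ and comparing terms with Theorem 3 gives the minimax rate.

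**Corollary 8.** *Let $S\ge32$, $H\ge2\log_2S$ and $N\ge S^3A$. With known weights, the minimax expected regret under Assumptions 1–3 is*
$$\widetilde\Theta\Big(K\sqrt{\min\{K,d,b^2,S,H\}\,SAN}\Big).$$
*The same rate holds for unknown weights whose level probabilities are at least $1/\kappa$, for any $\kappa\ge70K$, provided also that $DSA\ge K^2d^2$ and $N\ge\kappa^2d^2$.*

Binary feedback thus has rate $\sqrt{SAN}$. When $K$ is the smallest of the five quantities, the rate is $K^{3/2}\sqrt{SAN}$. When $b$ is constant, it is $K\sqrt{SAN}$ for all $K$, $d$ and $H$. In the notation of Elahi et al., $b^2=B^2/K^2$. For fixed $B$ and large $d,S,H$, the penalty is therefore greatest at $K\approx B^{2/3}$.

**Remark 9.** The proof of Lemma 5 uses $\min\{K,d\}$ only as a bound on the dimension of the span of the weights. Any known bound on that dimension can replace it. For the ordinal model $w_i=iw_1$, the transition term becomes $\widetilde O(K\sqrt{SAN})$. The penalty comes from giving each level its own direction.

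## 5. CONCLUSION AND FUTURE WORK

The guarantee for multi-level episodic feedback extends to unknown transitions, but the cost can exceed the usual rate of tabular RL. For additive features the extra factor is $\sqrt{\min\{K,d,b^2,S,H\}}$ up to logarithms, and knowing the reward does not remove it. Algorithm 1 establishes a statistical rate and is not computationally efficient. We have not shown that the $S^2A$ term or the terms for learning the weights are optimal. It would also be useful to adapt to an unknown rank or norm of the weights.

## Appendix A. Supplementary Material

### A.1 Proof of Lemma 1

Let $k=2\lfloor K/(16m)\rfloor$. Since $K\ge320q=16m$, we have $k\ge2$ and $K/2\le8mk\le K$. Give level $i$ the centered value $2i/(K-1)-1$.

The top $4mk$ levels have an average centered value $\zeta\ge1/2$. Pair the largest of them with the smallest, the second largest with the second smallest, and so on. Group these pairs into $4m$ blocks of $k$ levels, each with average $\zeta$. In the same way, split the bottom $4mk$ levels into $4m$ blocks with average $-\zeta$. The centered values of the remaining middle levels sum to zero, and we give these levels weight zero.

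Label the blocks by $(j,\sigma,\alpha,\alpha')\in[m]\times\{\pm1\}^3$, so that each block has average $\sigma\alpha\alpha'\zeta$. Give every level in that block the weight
$$\sqrt{2q}\,(\alpha e_{u_j}+\alpha'e_{v_j})+\sqrt2\,\log(1+4m)\,e_{j,\sigma}.$$
Its squared norm is at most $8q+2\log^2(1+80q)\le47q\le b^2$. Its exponentiated logit is $\exp(\alpha z_{u_j}+\alpha'z_{v_j})$, multiplied by $1+4m$ if the exit is $(j,\sigma)$.

For $x,y\in\{\pm1\}$,
$$\sum_{\alpha,\alpha'}e^{\alpha x+\alpha'y}=4\cosh^2(1),\qquad \sum_{\alpha,\alpha'}\alpha\alpha'e^{\alpha x+\alpha'y}=4xy\sinh^2(1).$$
On a trajectory that ends at an exit, the softmax normalizer is therefore
$$Z=24mk\cosh^2(1)+K-8mk.$$
In the numerator of the centered mean, the contributions of $(j',+1)$ and $(j',-1)$ cancel, except for the additional multiplicity $4m$ at the realized exit. The centered mean is thus $\eta_0\sigma z_{u_j}z_{v_j}$, where
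$$\eta_0=\frac{16mk\,\zeta\sinh^2(1)}{Z}\ge\frac{8\sinh^2(1)}{24\cosh^2(1)+8}\ge\frac16.$$

On every sequence in $\mathcal T$, the normalizer is at most $Z\le9K$, and each exponentiated logit is at least $e^{-2}$. Each level therefore has probability at least $1/(70K)$. ∎

### A.2 Proof of Lemma 2

Let $\mu_1$ be the law of $(z_{u_j}z_{v_j})_{j\le m}$ for uniform $z$. Then $\Phi=1$ under $\mu_1$.

Let $\mu$ be uniform on $\{\pm1\}^m$. For any choice of pairs, Hoeffding's inequality and a union bound over $z$ give
$$\mu(\Phi>1/2)\le2^qe^{-m/8}\le1/4.$$
Let $\mu_0$ be $\mu$ conditioned on $\Phi\le1/2$, so that $\mathrm{TV}(\mu_0,\mu)\le1/4$.

Write $Q$ and $Q_1$ for the laws of $n$ exits under $\mu$ and $\mu_1$. It suffices to find pairs with $\chi^2(Q_1\|Q)\le1/4$, since then $\mathrm{TV}(Q_1,Q)\le1/4$.

The indices $j$ of the exits have the same law under $Q$ and $Q_1$. Condition on them, and let $n_j$ count the occurrences of $j$. Let $p_j^\pm$ be the law of the corresponding signs when $\theta_j=\pm1$. Write
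$$p_j^\pm=\bar p_j(1\pm\psi_j),\qquad \bar p_j=\tfrac12(p_j^++p_j^-).$$
Under $\bar p_j$, the function $\psi_j$ has mean zero and second moment
$$\Psi_j=\sum\frac{(p_j^+-p_j^-)^2}{2(p_j^++p_j^-)}\le\mathsf h^2(p_j^+,p_j^-)=2\big(1-(1-\epsilon^2)^{n_j/2}\big)\le2n_j\epsilon^2.$$
Hence $\sum_j\Psi_j\le q/8$.

The conditional likelihood ratio is $\mathbb E_z\prod_j(1+z_{u_j}z_{v_j}\psi_j)$. Its second moment under $Q$ is
$$\mathbb E_{z,z'}\prod_j\big(1+\Psi_j\,z_{u_j}z'_{u_j}z_{v_j}z'_{v_j}\big),$$
where $z'$ is an independent copy of $z$.

Now draw all $u_j$ and $v_j$ independently and uniformly from $[q]$, and put $X=\langle z,z'\rangle/\sqrt q$. The average of the last display over the pairs is
$$\mathbb E\prod_j\big(1+\Psi_jX^2/q\big)\le\mathbb Ee^{X^2/8}.$$
Since $\mathbb Ee^{tX}\le e^{t^2/2}$, an independent standard normal $G$ gives
$$\mathbb Ee^{X^2/8}=\mathbb Ee^{GX/2}\le\mathbb Ee^{G^2/8}=\sqrt{4/3}<5/4.$$
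Averaging over the exit indices shows that the mean of $\chi^2(Q_1\|Q)$ over the pairs is below $1/4$. Some choice of pairs therefore works. ∎

### A.3 Proof of Theorem 3

There are $L=\ell A\ge\max\{16,SA/8\}$ levers. Set
$$n=\lfloor4N/L\rfloor\le N/4,\qquad \epsilon=\min\big\{1/2,\;2^{-8}\sqrt{DL/N}\big\}.$$
Then $n\epsilon^2\le2^{-14}D$. If $D\ge320$, then $q\ge D/640$, so $n\epsilon^2\le q/16$. Take the pairs and priors from Lemma 2 and the weights from Lemma 1.

If $D<320$, omit the chain and take $m=1$. Give exit $\sigma$ the feature $\sigma e_1$, and set $w_i=\mathrm{sign}(2i-K+1)e_1$. The absolute centered values of the levels sum to at least $K/2$. The centered mean score is therefore $\eta_0\sigma$, with $\eta_0\ge\tanh(1)/2\ge1/6$. All level probabilities exceed $1/(70K)$, and (1) holds with $\Phi(\theta)=\theta$. Let $\mu_0$ and $\mu_1$ be the point masses at $-1$ and $+1$. Their laws of $n$ exits are within total variation $\sqrt{2n\epsilon^2}\le1/2$. The rest of the proof covers both cases.

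Generate in advance an infinite list of exits for each lever. Under $\mathbb P_0$, draw the vectors of all levers independently from $\mu_0$. Some lever is used at most $N/L$ times in expectation. Fix it, and let $T$ be its number of uses. Markov's inequality gives $\mathbb P_0(T\le n)\ge3/4$.

Under $\mathbb P_1$, draw this lever's vector from $\mu_1$ instead. The event $\{T\le n\}$ is determined by the first $n$ entries of its list, the other lists, and the independent randomness used by the learner and the scores. Only the first of these changes its law. Therefore $\mathbb P_1(T\le n)\ge1/4$.

Under $\mathbb P_1$, equation (1) shows that using any other lever loses at least $(K-1)\eta_0\epsilon/4$ in expected score, whatever coins are chosen. The expected number of such episodes is at least $3N/16$. The expected regret under $\mathbb P_1$ is thus at least
$$\frac{(K-1)\epsilon N}{128}\ge cK\min\big\{N,\sqrt{DSAN}\big\}.$$
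Some kernel in the support of the prior has at least this expected regret. ∎

### A.4 Three Auxiliary Inequalities

**Change of measure.** For distributions $p,p'$, a function $|f|\le1$ and any $t>0$,
$$|(p'-p)f|\le t\,\mathrm{Var}_pf+(2+1/t)\,\mathsf h^2(p,p').\tag{4}$$
To see this, apply the identity $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ to $f-pf$. Cauchy–Schwarz bounds the result by $2\mathsf h\sqrt{\mathrm{Var}_pf}+2\mathsf h^2$, which implies (4).

**Total variance.** Run a deterministic policy under $P$, with histories $x_h$. Let $T\le H$ be a stopping time, and let $|f|\le\eta$. Then
$$\mathbb E\sum_{h<T}\mathbb V_Pf(x_h,a_h)\le\mathbb Ef(x_T)^2+2\eta\,\mathbb E\sum_{h<T}\big|f(x_h)-Pf(x_h,a_h)\big|.\tag{5}$$
Indeed, $\mathbb V_Pf=(P(f^2)-f^2)+(f^2-(Pf)^2)$. The first term telescopes in expectation, and the second is at most $2\eta|f-Pf|$. The same argument applies from any starting history.

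**Elliptical potential.** Let $F_1,\dots,F_N$ be positive semidefinite $k\times k$ matrices of trace at most one. For $t>0$, put $G_n=tI+\sum_{j<n}F_j$. Then
$$\sum_n\min\{1,\mathrm{tr}(G_n^{-1}F_n)\}\le k\log_2(1+N/t).\tag{6}$$
This standard bound follows from $\min\{1,x\}\le\log_2(1+x)$ and $1+\mathrm{tr}(G_n^{-1}F_n)\le\det G_{n+1}/\det G_n$.

### A.5 Proof of Lemma 4

We drop the subscripts $M$ and $P$. The derivative of $r_w$ in direction $g$ is the covariance of $i/(K-1)$ and $w_i^\top g$ under the softmax. Its absolute value is at most $\eta(g)=\frac12\max_i|w_i^\top g|$. Hence $|V^g-V|\le\eta(g)$ at every history.

For $K$ centered Gaussians $X_i$ of variance at most one, Jensen's inequality gives
$$\exp\big(\mathbb E\max_iX_i^2/4\big)\le\sum_i\mathbb Ee^{X_i^2/4}\le\sqrt2K.$$
Consequently $\mathbb E\,\eta(g_k)^2\le b^2\sigma_k^2\log(2K)=2^{-k}$.

Along the policy, the gaps $V-PV$ are nonnegative and have expected sum $\Delta\le1$. The gaps $V^g-PV^g$ are also nonnegative. Their expected sum is the suboptimality of the same policy for the perturbed reward, which is at most $\Delta+2\eta(g)$.

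Applying (5) with $T=H$ gives $\mathbb E\sum\mathbb VV\le3$ and
$$\mathbb E\sum\mathbb V(V^g-V)\le\eta(g)^2+2\eta(g)\big(2\Delta+2\eta(g)\big)\le7\eta(g)^2+2\Delta.$$
Therefore
$$\mathbb E\sum c_M\le6\lambda_0+6\sum_{k=0}^J\lambda_k\big(7\cdot2^{-k}+2\Delta\big)\le\Lambda+24\lambda_J\Delta\le\Lambda+\Delta/40.\qquad∎$$

### A.6 Proof of Lemma 5

All quantities refer to the true model. At unvisited pairs both tests hold trivially. For each pair $(s,a)$, generate its successive next states in advance as an i.i.d. list. Fix a step $h$ and a sample size $1\le t\le NH$, and let $\widehat P$ be the empirical law of the first $t$ entries. We take a union bound over $(h,s,a,t)$ and the $J+1\le C\iota$ scales. Thus each failure probability $\delta'$ below can be chosen with $\log(1/\delta')\le C\iota$. We also use $1/t\le2/(1+t)$.

The method of types states that
$$\Pr\big(\mathrm{KL}(\widehat P\|P)>x\big)\le(t+1)^Se^{-tx}$$
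(Cover and Thomas, 2006, Section 11.2). This proves (2). If $D=S$, then (4) with parameter $\lambda_0$ already proves (3). Assume from now on that $D=\min\{K,d,b^2,H\}$.

**Step 1: the perturbed values form one family.** For a history and action at step $h$, let $z=\sum_{j\le h}\phi_j(s_j,a_j)$ be the partial feature sum. By additivity,
$$V^g(x,a,\cdot)=F(z+g,\cdot),$$
where $F(y,s')\in[0,1]$ is the optimal value from $s'$ at step $h+1$ with accumulated feature $y$.

The function $F$ depends on $y$ only through its projection onto the span of the weights. We work in that span, which has dimension $d'\le\min\{K,d\}$. There are at most $(SA)^H$ possible sums $z$. Any two are within distance $2$, because the same suffix completes both to trajectories in $\mathcal T$.

For $k\ge1$, let $f_{y,y'}=F(y,\cdot)-F(y',\cdot)$. For $k=0$, let $f_{y,y'}=F(y,\cdot)$. Define
$$Q_{k,z}=\mathcal N(z,\sigma_k^2I)\otimes\mathcal N(z,\sigma_{k-1}^2I),$$
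with $\sigma_{-1}^2=2\sigma_0^2\le2$. Put $U_k=\mathbb E_{g_k}V^{g_k}(x,a,\cdot)$ and $U_{-1}=0$. The average of $f_{y,y'}$ under $Q_{k,z}$ is then $U_k-U_{k-1}$.

**Step 2: a prior for each scale.** Fix one possible sum $z_0$. Each of the following priors $Q^0$ gives a bound that holds for all possible $z$.

| Prior $Q^0$ | Bound on $\mathrm{KL}(Q_{k,z}\Vert Q^0)$ |
|---|---|
| $Q_{k,z_0}$ | $4/\sigma_k^2=4\cdot2^kb^2\log(2K)$ |
| $\mathcal N(z_0,2I)\otimes\mathcal N(z_0,2I)$ | $d'\log(2/\sigma_k^2)+2$ |
| Uniform mixture of the $Q_{k,z}$ | $H\log(SA)$ |

The first two rows follow from the formula for the divergence between Gaussians. The third holds because the density ratio is at most $(SA)^H$. The best of the three priors has divergence at most $C2^kD\iota$, and it does not depend on the samples.

**Step 3: concentration at each scale.** For fixed $|f|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
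$$\mathbb E\exp\big(\pm t\lambda_k(\widehat P-P)f-t\lambda_k^2\mathrm{Var}_Pf\big)\le1.$$
Integrate over the prior and apply Markov's inequality. Then use the variational inequality $\mathbb E_QX\le\mathrm{KL}(Q\|Q^0)+\log\mathbb E_{Q^0}e^X$. With probability at least $1-2\delta'$, simultaneously for all $z$,
$$\big|(\widehat P-P)(U_k-U_{k-1})\big|\le\lambda_k\,\mathbb E_{Q_{k,z}}\mathrm{Var}_Pf_{y,y'}+\frac{CD\iota}{\lambda_0t}.$$
Here the factor $2^k$ in the divergence cancels against $\lambda_k=2^k\lambda_0$.

Write $\mathsf v_k=\mathbb E_{g_k}\mathbb V(V^{g_k}-V)(x,a)$ for $k\ge0$, and $\mathsf v_{-1}=\mathbb VV(x,a)$. The averaged variance in the last display is at most $2\mathsf v_k+2\mathsf v_{k-1}$.

**Step 4: summing the scales.** Jensen's inequality gives $\mathrm{Var}_P(V(x,a,\cdot)-U_J)\le\mathsf v_J$. Since $\lambda_J=2^{-10}$, inequalities (2) and (4) give
$$\big|(\widehat P-P)(V(x,a,\cdot)-U_J)\big|\le\lambda_J\mathsf v_J+C\gamma/t.$$
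Adding the bounds for $k=0,\dots,J$ yields
$$\big|(\widehat P-P)V(x,a)\big|\le2\lambda_0\mathsf v_{-1}+6\sum_{k=0}^J\lambda_k\mathsf v_k+\frac Ct\Big(\frac{D\iota^2}{\lambda_0}+\gamma\Big).$$
This is (3). ∎

### A.7 Proof of Lemma 6

In this proof, $\phi_t$ denotes the feature of the trajectory in episode $t$. Let $\mathsf h_t(w)$ be the Hellinger distance between $p_w(\cdot\mid\phi_t)$ and $p_{w^\star}(\cdot\mid\phi_t)$.

**Confidence sets.** For fixed $w$, the square root of the likelihood ratio in episode $t$ has conditional mean $1-\mathsf h_t^2(w)/2$. Hence
$$\exp\Big(\tfrac12\big[\mathcal L_n(w^\star)-\mathcal L_n(w)+\textstyle\sum_{t<n}\mathsf h_t^2(w)\big]\Big)$$
is a nonnegative supermartingale. Apply its maximal inequality to each point of a $1/N$-net of $\mathcal W$ in the norm $\max_i\|w_i\|_2$. Such a net has at most $(1+2bN)^{Kd}$ points. Moving to the net changes each log-probability and each $\mathsf h_t^2$ by at most $4/N$. With probability at least $1-\delta/4$, we obtain
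$$\sum_{t<n}\mathsf h_t^2(w)\le\mathcal L_n(w)-\mathcal L_n(w^\star)+\beta\qquad\text{for all }w\in\mathcal W\text{ and }n\le N.$$
It follows that $w^\star\in\mathcal W_n$ and $\sum_{t<n}\mathsf h_t^2(\widetilde w_n)\le2\beta$.

**Two comparisons.** Fix $w\in\mathcal W$, and put $v=w-w^\star$, $X_i=v_i^\top\phi_t$ and $p=p_{w^\star}(\cdot\mid\phi_t)$. Let $o_t(w)=\max_iX_i-\min_iX_i$. The log-probability ratio at level $i$ is $X_i-\zeta$, where $\zeta=\log\mathbb E_pe^X$ lies between $\min_iX_i$ and $\max_iX_i$.

Some level has $|X_i-\zeta|\ge o_t(w)/2$, and both of its probabilities are at least $1/\kappa$. Therefore
$$o_t(w)^2\le16\kappa\,\mathsf h_t^2(w).\tag{7}$$

If $o_t(w)\le1$, then $0\le\zeta-\mathbb E_pX\le\mathrm{Var}_pX\le1$. Since $\mathsf h_t^2(w)=\mathbb E_p(e^{(X-\zeta)/2}-1)^2$, we then have
$$c\,v^\top F_tv\le\mathsf h_t^2(w)\le C\,v^\top F_tv,\tag{8}$$
where $F_t=(\mathrm{diag}\,p-pp^\top)\otimes\phi_t\phi_t^\top$. Note that $v^\top F_tv=\mathrm{Var}_pX$ and $\mathrm{tr}\,F_t\le1$.

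**Summation.** Let $G_t=b^{-2}I+\sum_{j<t}\phi_j\phi_j^\top$. Call episode $t$ *regular* if $\phi_t^\top G_t^{-1}\phi_t\le1/(48\kappa\beta)$. By (6), at most $C\kappa\beta d\iota$ episodes are irregular.

For $n\ge t$ and $v=\widetilde w_n-w^\star$, inequality (7) gives
$$\|v_i-v_j\|_{G_t}^2\le16+32\kappa\beta\le48\kappa\beta.$$
Thus $o_t(\widetilde w_n)\le1$ whenever $t\le n$ is regular.

Let $G'_n$ be $(Kb^2)^{-1}I$ plus the sum of $F_t$ over regular $t<n$. The lower bound in (8) gives $\|v\|_{G'_n}^2\le C\beta$. For regular $n$, the upper bound in (8) and $\mathsf h^2\le2$ give
$$\mathsf h_n^2(\widetilde w_n)\le C\beta\min\{1,\mathrm{tr}((G'_n)^{-1}F_n)\}.$$
By (6), these terms sum to at most $C\beta Kd\iota$. The reward error in episode $n$ is at most $\min\{1,\mathsf h_n(\widetilde w_n)\}$. Cauchy–Schwarz now bounds the total error by $C\sqrt{N\beta Kd\iota}+C\kappa\beta d\iota$, as claimed. ∎

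### A.8 Proof of Theorem 7

Condition on the past before an episode in which the true model is kept, and drop the episode index. Write $P,V,c^\star$ for the true kernel, optimal value and allowance. Write $\widetilde P,\widetilde V,\widetilde c$ for those of the selected model. Expectations and variances are under $P$ and the played policy. Let $\Delta$ be the normalized regret of this episode, and set
$$\xi=\mathbb E\min\Big\{1,\sum_{h<H}\nu(s_h,a_h)\Big\},\qquad \omega=\mathbb E\big|r_{\widetilde w}(\phi(\tau))-r_{w^\star}(\phi(\tau))\big|.$$

Let $T$ be the first $h<H$ with $\sum_{j\le h}\nu(s_j,a_j)>1$, and let $T=H$ if there is none. This is a stopping time because the policy is deterministic. Write $\langle f\rangle=\mathbb E\sum_{h<T}f(x_h,a_h)$. Then $\langle\nu\rangle\le\xi$ and $\Pr(T<H)\le\xi$.

**Step 1: the allowances.** Lemma 4 gives $\langle c^\star\rangle\le\Lambda+\Delta/40$. It controls $\widetilde c$ only under $\widetilde P$, so we transfer that bound to $P$.

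Let $W(x)$ be the expected remaining sum of $\widetilde c$ from $x$, under $\widetilde P$ and the played policy. The policy is optimal for the selected model from every history, so Lemma 4 gives $0\le W\le\Lambda$. Along the policy, $W=\widetilde c+\widetilde PW$.

Put $e'=|(\widetilde P-P)W|$. Telescoping and (5) give
$$\langle\widetilde c\rangle\le\Lambda+\langle e'\rangle,\qquad \langle\mathbb VW\rangle\le\Lambda^2+2\Lambda\langle\widetilde c+e'\rangle\le3\Lambda^2+4\Lambda\langle e'\rangle.$$
Both kernels satisfy (2), so their squared Hellinger distance is at most $4\gamma\nu$. By (4), $e'\le\mathbb VW+12\gamma\nu$. Using $\Lambda\le1/20$ and rearranging, we obtain $\langle e'\rangle\le\Lambda+15\gamma\xi$. Hence
$$\langle\widetilde c\rangle\le2\Lambda+15\gamma\xi.$$

**Step 2: the transition error.** Let $f=\widetilde V-V$ and $e=(\widetilde P-P)\widetilde V$. Decompose
$$e=(\widetilde P-\widehat P)\widetilde V+(\widehat P-P)V+(\widehat P-P)f.$$
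Apply (3) to the first two terms. Apply (2), and (4) with parameter $1/20$, to the third. This gives
$$|e|\le\widetilde c+c^\star+\tfrac1{20}\mathbb Vf+(2\Gamma+22\gamma)\nu.$$

Along the policy, $f-Pf=e-(V-PV)$. The gaps $V-PV$ are nonnegative and satisfy $\langle V-PV\rangle\le\Delta$. Also $\mathbb Ef(x_T)^2\le\omega+\xi$. By (5),
$$\langle\mathbb Vf\rangle\le\omega+\xi+2\langle|e|\rangle+2\Delta.$$
Combining these bounds with Step 1, and using $\gamma\le\Gamma$, gives
$$\tfrac9{10}\langle|e|\rangle\le\tfrac18\Delta+C(\Lambda+\Gamma\xi+\omega).$$

**Step 3: optimism.** The true model is kept, so $\mathbb EV(x_0)\le\mathbb E\widetilde V(x_0)$. Telescoping gives
$$\Delta\le\langle e\rangle+\mathbb E\big[\widetilde V(x_T)-r_{w^\star}(\phi(\tau))\big]\le\langle|e|\rangle+\omega+\xi.$$
Together with Step 2, this yields
$$\Delta\le C(\Lambda+\Gamma\xi+\omega).\tag{9}$$

**Step 4: summing over episodes.** Let $X_n\in[0,1]$ be adapted, with conditional means $\bar X_n$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_n(\bar X_n/2-X_n)$ is a supermartingale. With probability at least $1-\delta/4$,
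$$\sum_n\bar X_n\le2\sum_nX_n+2\log(4/\delta).$$
Apply this to the variables defining $\xi_n$ and to those defining $\omega_n$.

On every sample path,
$$\sum_n\min\Big\{1,\sum_h\nu_n(s_h,a_h)\Big\}\le\sum_n\sum_{s,a}\log_2\frac{1+N_{n+1}(s,a)}{1+N_n(s,a)}\le SA\log_2(1+NH).$$
Thus $\sum_n\xi_n\le CSA\iota$. Lemma 6 gives $\sum_n\omega_n\le C\iota^2(Kd\sqrt N+\kappa Kd^2)$. If the weights are known, every $\omega_n$ is zero.

Finally, the choice of $J$ and the bound $D\le S$ give
$$N\Lambda\le C\iota\sqrt{DSAN},\qquad \Gamma SA\iota\le C\iota^3\big(\sqrt{DSAN}+S^2A\big).$$
The events of Lemmas 5 and 6 and the two martingale events hold together with probability at least $1-\delta$. On this intersection the true model is kept in every episode. Summing (9) and multiplying by $K-1$ proves the theorem. ∎
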